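# Completing hierarchical tensors of high order from a nearly linear number of entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical tensor of order $d$, side length $n$ and fixed rank has $O(dn)$ degrees of freedom, but the known efficient methods for completing it from uniformly random entries need about $n^{d/2}$ of them. We show that this barrier disappears when the components are perturbed by Gaussian noise of constant size. For every binary dimension tree, every fixed rank and all orders up to a fixed power of $n$, such a tensor can be recovered to arbitrary accuracy from $n(d\log n)^{O(1)}$ entries. The running time is polynomial, with an exponent independent of $d$. The method reads determinants off quantiles of averaged logarithms of the data. These readings are accurate to second order, so errors do not accumulate along the tree.

## 1 Introduction

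Sparse vectors and matrices of low rank can be reconstructed efficiently from roughly as many measurements as they have parameters. For tensors $u\in\mathbb R^{n\times\cdots\times n}$ of large order $d$, a natural model is the hierarchical format of Hackbusch and Kühn [10], which includes tensor trains. It describes a tensor of rank $r$ by $O(dnr+dr^3)$ numbers.

Rauhut, Schneider and Stojanac [14] studied recovery in this format under a restricted isometry property. They noted that sampling entries does not have this property, and they closed by asking whether fewer than about $n^{d/2}$ entries can suffice.

That exponent has persisted in the guarantees for efficient algorithms, for instance for spectral methods [13] and for Riemannian completion of tensor trains [5]. Barak and Moitra [3] gave evidence that it cannot be improved for noisy data. Nearly linear sample sizes are known for estimators with no known efficient implementation [8], and in the presence of side information [12, 17]. Cross approximation [2] is cheap, but it chooses its own entries. For rank one, taking logarithms and signs turns completion into two linear systems, and the cost becomes polynomial in $d$ [9].

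We treat every fixed rank and every binary tree in the smoothed model [4, 15], in which arbitrary bounded components are perturbed at random. For $d\le n^c$ we obtain exact completion in polynomial time from $n(d\log n)^{O(1)}$ uniform entries. This is the number of degrees of freedom up to a factor polynomial in $d$ and $\log n$. We are not aware of an earlier efficient guarantee for balanced trees whose cost is polynomial in the order.

The entries of such a tensor can vary over many orders of magnitude, so we average $\log|u|$. If the indices below a node are fixed, this average is an unknown function $\varphi(w)$ of the vector $w$ carried by the node. Write $w=Aa$, where $a$ belongs to one leaf. Whatever $\varphi$ is, the set $\{a:\varphi(Aa)\le t\}$ has volume proportional to $1/|\det A|$, and this volume can be measured by counting leaf indices. We thus gain access to polynomials in the components.

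The indices of a large subtree cannot be fixed, because such an event is never sampled. We fix the vector that an approximation of the subtree assigns to them. An approximation error $\varepsilon$ then causes an error of order $\varepsilon^{6/5}$ in the next component, which allows us to climb a tree of any depth.

Several auxiliary steps adapt known ideas: reconstruction from sketches [2, 11], singular value thresholding [7], the complement property in phase retrieval [1], and elimination over $\mathbb F_2$ for signs [9].

## 2 Hierarchical tensors

### 2.1 Representation and random model

Fix $r\ge2$ and $\sigma\in(0,1]$. Let $\mathbb T$ be a binary dimension tree with root $D$ and leaves $1,\dots,d$, where $d\geq4$. Leaf $i$ carries vectors $a_i(y)\in\mathbb R^r$, one for each *letter* $y\in[n]$. An inner node $\alpha\ne D$ with sons $\alpha_1,\alpha_2$ carries a bilinear map $B_\alpha:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$. For $\mu\in[n]^d$ put
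$$w_i=a_i(\mu_i),\qquad w_\alpha=B_\alpha(w_{\alpha_1},w_{\alpha_2}),\qquad u(\mu)=w_D=\langle w_{D_1},w_{D_2}\rangle .$$
Every tensor of hierarchical rank at most $r$ has this form, since a root matrix can be absorbed into a son. We call $u$ *$\sigma$-perturbed* if all entries of the $a_i(y)$ and $B_\alpha$ are independent Gaussians with variance $\sigma^2$ and arbitrary means in $[-1,1]$. The means are unknown to the algorithm.

Deleting the root and joining its sons gives a network whose inner vertices have degree three. The root can be reinserted in any edge without changing the model. We place it between two inner vertices, so that no leaf is a son of the root.

For a failure probability $\delta\in(0,1)$ and $n\ge 2$, set
$$P=d\log(n)/\delta .$$
Constants $c,C>0$ depend only on $r,\sigma$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\operatorname{cond}$ for the condition number.

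### 2.2 Symmetric powers and parts

Let $q=2r$, let $\mathcal S$ be the space of symmetric tensors of order $q$ over $\mathbb R^r$, and let $R=\dim\mathcal S\ge2r-1$. The powers $w^{\otimes q}$ span $\mathcal S$, and linear functionals on $\mathcal S$ correspond to forms of degree $q$. Fix $\kappa\in[3/4,1)$ with $\kappa^{R+1}\ge0.95$.

The entrywise power $U=u^q$ is a hierarchical tensor of rank at most $R$. Its components are the vectors $a_i(y)^{\otimes q}$, the maps $(v^{\otimes q},w^{\otimes q})\mapsto B_\alpha(v,w)^{\otimes q}$, and the inner product at the root. Call this family $\theta^\natural$. For any family $\theta$ of the same shape, with an arbitrary bilinear form at the root, let $\tau(\theta)$ be the tensor it represents.

A *part* $N(\mu)$ is the contraction of one of the following subnetworks of $u$.

- The whole network.
- A *branch*, that is, one side of an edge. These give the vectors $w_\alpha$ and $\xi_\alpha$, where $u=\langle w_\alpha,\xi_\alpha\rangle$.
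- The portion between two edges joined by a path with at most $\log_2d+R+3$ vertices. We call the resulting $r\times r$ matrix *short*.

There are $O(d^2)$ parts. We write $N[\theta]$ for the corresponding contraction of $\theta$. For a leaf $j$ below $\alpha$, the matrix $M_{\alpha,j}$ between their edges satisfies $w_\alpha=M_{\alpha,j}a_j(\mu_j)$. Every branch has a leaf at depth at most $\log_2d$, so the matrix belonging to a nearest leaf is short.

### 2.3 Sensitivity and general position

For a set $S$ of vertices of a part, let $W_S(\mu)$ be the product of the norms of the contracted components that remain when $S$ is deleted.

**Lemma 1.** *Fix a part $N$ and a multi-index $\mu$. There is a random variable $\Gamma_N(\mu)\ge1$ with $\mathbb E\,\Gamma_N^{1/2}\le C$ such that the following hold.*

(a) *$W_S\le(Cd)^{2|S|}\Gamma_N\|N\|$ for all $S$.*

(b) *Changing the components of $u$, or of $\theta^\natural$, by at most $t\le P^{-C}$ in each entry changes $N$, respectively $N[\theta^\natural]$, by a relative error of at most $P^C\Gamma_N^q\,t$.*

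(c) *$\mathbb E\|N\|^{\pm1/2}\le C^d$. For short matrices, $\mathbb E\operatorname{cond}(N)^\kappa\le P^C$.*

(d) *With probability at least $1-\delta/20$, every change of the components as in (b) alters the whole tensor $u$ by at most $P^Ct\|u\|$.*

*Proof.* Put the vertices of $S$ back one at a time. A vertex joins at most three components. Contract it with their leading singular vectors at the adjacent legs, and with fixed unit vectors at any other legs. This shows that the new component has norm at least $c|g|$ times the product of the old norms, where $g$ is conditionally Gaussian with variance $\sigma^2$. Since $\mathbb E|g|^{-1/2}\le C$,
$$\mathbb E\big[(W_S/\|N\|)^{1/2}\mid\text{components outside }S\big]\le C^{|S|}.\tag{1}$$
Set $\Gamma_N=\sum_S\rho_0^{|S|}W_S/\|N\|$ with $\rho_0=(Cd)^{-2}$. Then $\mathbb E\Gamma_N^{1/2}\le(1+1/d)^{2d}$, and (a) holds.

By multilinearity the change of $N$ is at most $\sum_{S\neq\emptyset}(Ct)^{|S|}W_S$. In $\theta^\natural$, each component contracts to a restriction of its $q$-th tensor power. The same bound therefore holds with $W_S^q$, while $\|N[\theta^\natural]\|\ge c\|N\|^q$. A change of the root form can be absorbed into a son. This proves (b).

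For (d), let $\|W_S\|$ be the norm over all $\mu$. Jensen's inequality for $x^{-1/4}$, with weights $W_S(\mu)^2/\|W_S\|^2$, turns (1) into $\mathbb E(\|W_S\|/\|u\|)^{1/2}\le C^{|S|}$. Sum as before and apply Markov's inequality.

The negative moment in (c) is (1) with all vertices deleted, and the positive moment follows from submultiplicativity. Given the branches hanging off its path, a short matrix is a scalar times a product of $O(\log d)$ independent Gaussian matrices $X$ with bounded means and entry variance $\sigma^2$. Now $\|X^{-1}\|$ is at most the sum of the reciprocal distances of each column from the span of the others. Hence it has bounded moments of every order below one, and Hölder's inequality gives $\mathbb E\operatorname{cond}(X)^\kappa\le C$. ∎

The algorithm draws independent uniform *references* $\nu^1,\dots,\nu^R\in[n]^d$. They have distinct letters at every leaf, except with probability at most $dR^2/n$.

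We use the Carbery–Wright inequality [6]: a nonzero polynomial $f$ of degree $k$ in a nondegenerate Gaussian vector satisfies $\mathbb P(|f|\le t(\mathbb Ef^2)^{1/2})\le Ck\,t^{1/k}$.

**Lemma 2.** *Fix references with distinct letters. Take boundedly many inner vertices and branches, all disjoint. Let $f$ be a nonzero polynomial, from a finite list depending only on $r$, in the components of these vertices and the values of these branches at the references. Assume that $f$ is homogeneous in each of these vectors. Then, with probability at least $1-t$, evaluation at the normalized vectors gives $|f|\ge(t/P)^C$.*

*Proof.* Each vector is a short matrix applied to its own Gaussian leaf vector. Condition on the short matrices. By Lemma 1(c), their condition numbers are at most $(P/t)^C$, except with probability $t/2$. The normalized vectors are then independent, with densities at most $(P/t)^C$ on the sphere.

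For uniform directions, written as normalized Gaussian vectors, Carbery–Wright and the Gaussian tail bound give $\mathbb P(|f|\le x)\le Cx^c$. The constant is uniform in the means by compactness. Multiply by the density bound and choose $x=(t/P)^{C'}$ with $C'$ large. ∎

## 3 Completion of hierarchical tensors

### 3.1 The main result

We count real arithmetic, comparisons, $\exp$ and $\log$ at unit cost, and an SVD at polynomial cost.

**Theorem 3.** *For every $r\ge2$ and $\sigma\in(0,1]$ there are a constant $C_0$ and a randomized algorithm with the following property. Let $u$ be a $\sigma$-perturbed tensor on any given binary dimension tree, and suppose that $n\ge P^{C_0}$. Let $\eta\in(0,1)$, and let $\tilde u$ be any tensor, possibly depending on $u$, with $|\tilde u(\mu)-u(\mu)|\le\eta n^{-C_0}|u(\mu)|$ for all $\mu$.*

*Given the entries of $\tilde u$ at*
$$m=\big\lceil n\,(d\log(n)/\delta)^{C_0}\big\rceil$$
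*independent uniform positions, the algorithm returns the components of a tensor $\hat u$ of hierarchical rank at most $r$. With probability at least $1-\delta$,*
$$\|\hat u-u\|\le\eta\|u\|.$$
*It uses $O(n^{C_0}\log(2/\eta))$ operations. If $\tilde u=u$, a single event of probability at least $1-\delta$ serves for all $\eta$, so the outputs converge to $u$ as $\eta\to0$.*

This section constructs a first approximation of $U$, and Section 4 completes the proof. Put
$$\varepsilon=P^{-A},\qquad h=n^{-1/(4r)},\qquad\eta_0=\eta n^{-C_0}.$$
No constant $C$ below depends on $A$ or $C_0$. We choose $A$ so large that every factor $P^C$ is dominated by the fixed powers of $1/\varepsilon$ against which it is compared. We then choose $C_0$ so large that $h$ is smaller than every quantity $(\varepsilon/P)^C$ that occurs. From now on, $\mathbb E_\mu$ averages over a uniform multi-index with the tensor held fixed.

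### 3.2 Properties of a typical tensor

Let $p_j$ be the average of the densities of $a_j(1),\dots,a_j(n)$. It is $C$-Lipschitz and lies between $c$ and $C$ on the ball of radius two. Set
$$\psi_j(z)=\int\log|\langle z,a\rangle|\,p_j(a)\,da .$$

For $\alpha\ne D$, let $j$ be a nearest leaf in the branch of its sibling. Then $\xi_j=Mw_\alpha$ for a short matrix $M$. Define
$$\varphi_\alpha(w)=\mathbb E_\mu\psi_j(M(\mu)w),\qquad K_\alpha=\{\varphi_\alpha\le0\},\qquad S_\alpha=|K_\alpha|^{-1}\int_{K_\alpha}ww^T\,dw,$$
where $|\cdot|$ denotes volume. These objects depend only on components outside the subtree $\alpha$. Put $\Sigma_\alpha=S_\alpha^{-1}/\|S_\alpha^{-1}\|$.

To each $\beta\ne D$ we attach functionals $f_1,\dots,f_R$ on $\mathcal S$. Call $\beta$ *deep* if its depth is at least $R+2$. In that case let $\gamma$ be its $R$-th ancestor and $\alpha\neq D$ the father of $\gamma$. Let $M_k$ be the matrix leading from $w_\beta$ to $w_\gamma$ when the $R$ siblings along the way carry their normalized vectors at $\nu^k$. Define
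$$f_k(w^{\otimes q})=\begin{cases}\det\big(B_\alpha(M_kw,\cdot)\big)^2&\text{if }\beta\text{ is deep},\\ \langle w,\xi_\beta(\nu^k)\rangle^q/\|\xi_\beta(\nu^k)\|^q&\text{otherwise.}\end{cases}$$
Here and below we order the two arguments of $B_\alpha$ as convenient.

**Lemma 4.** *With probability at least $1-\delta/2$, the following hold.*

(T1) *All component entries and all numbers $\log\|N(\mu)\|$ are bounded in modulus by $P^C$. Every short matrix satisfies $\mathbb E_\mu\operatorname{cond}(M)^\kappa\le P^C$.*

(T2) *For every leaf $j$ and every $z=\xi_j(\mu)$, the average of $\log|\langle z,a_j(y)\rangle|$ over $y$ is within $h$ of $\psi_j(z)$. For $t\ge h$, at most $Ctn$ letters satisfy $|\langle z,a_j(y)\rangle|\le t\|z\|$.*

(T3) *For every leaf $j$ and every subset $E$ of the unit ball, the fraction of letters with $a_j(y)\in E$ lies between $(1-h)\int_{E^-}p_j$ and $(1+h)\int_{E^+}p_j$. Here $E^-$ and $E^+$ are the inner and outer parallel sets at distance $h$. In particular, for $Ch\le t\le1$, at least $ct^rn$ letters have direction within $t$ of any given direction.*

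(T4) *At all references, $\Gamma_N\le P^{C_1}$ for all parts, and short matrices have condition number at most $P^C$. For each $N$ and $k$, a fraction at least $(\varepsilon/P)^C$ of all $\mu$ satisfy $\Gamma_N(\mu)\le P^{C_1}$ and have $N(\mu)/\|N(\mu)\|$ within $\varepsilon$ of $N(\nu^k)/\|N(\nu^k)\|$.*

(T5) *For each $\beta\neq D$, the functionals $f_k$ form a basis with least singular value at least $P^{-C}$. So do the $q$-th powers of the normalized $w_\beta(\nu^k)$, and those of the normalized $\xi_\beta(\nu^k)$. Moreover $f_k(w_\beta(\nu^1)^{\otimes q})\ge P^{-C}\|w_\beta(\nu^1)\|^q$.*

(T6) *For a leaf with father $\alpha$, put $B_a=B_\alpha(a,\cdot)$. The linear map on symmetric matrices given by $aa^T\mapsto B_a^T\Sigma_\alpha B_a$ has an inverse of norm at most $P^C$.*

*Proof.* (T1) follows from Gaussian tails, Lemma 1(c) and Markov's inequality, with a union bound over all $n^d$ multi-indices for the logarithms.

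In (T2), $z$ is independent of leaf $j$, and the centered logarithms are uniformly subexponential. Bernstein's inequality, and Hoeffding's inequality at dyadic $t$, give failure probability at most $C\log(n)e^{-cnh^2}$ for each $(j,\mu)$. This survives the union bound because $nh^2\ge\sqrt n$. For (T3), apply Chernoff's bound to a grid of cubes of diameter $h$, using $nh^{r+2}\ge\sqrt n$.

The first claim in (T4) is Lemma 1. For the second, divide the unit sphere into $(C/\varepsilon)^{r^2}$ sets of diameter $\varepsilon$. This divides the $\mu$ with $\Gamma_N\le P^{C_1}$ into classes. A reference falls in a class of measure below $x$ with probability at most $x(C/\varepsilon)^{r^2}$.

(T5) follows from Lemma 2 and (T1) once the relevant polynomials are known to be nonzero. Only the case of deep $\beta$ needs an example. Choose linear forms $\ell_1,\dots,\ell_R$ whose $q$-th powers are independent. At the $t$-th ancestor put $B(w,e_1)=w$ and $B(w,e_2)=\ell_t(w)e_1$. Let reference $k$ supply $e_2$ there if $t=k$, and $e_1$ otherwise. With $B_\alpha(w,b)=\langle w,e_1\rangle b$ we get $f_k=\ell_k^q$.

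In (T6), condition on $\Sigma_\alpha$. The determinant of the map is a polynomial in $B_\alpha$. It is nonzero for every positive semidefinite $\Sigma_\alpha$ of norm one, because $B_\alpha(a,b)=\langle a,b\rangle v$ with $v^T\Sigma_\alpha v=1$ gives the identity. Carbery–Wright and compactness finish the proof. ∎

We assume these properties from now on.

### 3.3 Averages of logarithms

The function $\varphi=\varphi_\alpha$ is even and satisfies $\varphi(tw)=\log t+\varphi(w)$ for $t>0$. By (T2),
$$\big|\mathbb E_\mu[\log|u|\mid\mu_\alpha]-\varphi_\alpha(w_\alpha)\big|\le h,\tag{2}$$
where $\mu_\alpha$ denotes the indices below $\alpha$.

On the unit sphere $\psi_j$ is bounded and Lipschitz, because $x\mapsto\mathbb E\log|x+\sigma g|$ is smooth for a standard Gaussian $g$. Hence
$$|\psi_j(z)-\psi_j(z')|\le C\big(\|z-z'\|/\min(\|z\|,\|z'\|)\big)^\kappa .$$
Together with (T1) and Jensen's inequality this gives, for a number $c_\alpha$ and all $\|w'-w\|\le\|w\|/2$,
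$$|\varphi(w)-c_\alpha-\log\|w\||\le C\log P,\qquad|\varphi(w')-\varphi(w)|\le P^C\Big(\frac{\|w'-w\|}{\|w\|}\Big)^{\kappa}.\tag{3}$$

Every estimate in this section uses a fresh batch of samples. Consider a quantity bounded by $P^C$ and an event of probability at least $(\varepsilon/P)^C$. By Hoeffding's inequality, $n(P/\varepsilon)^C$ samples determine its conditional mean to within $(\varepsilon/P)^C$, simultaneously for all values of one further index, with failure probability at most $n^{-10}$. Replacing $u$ by $\tilde u$ changes logarithms by at most $2\eta_0\le h$, which we absorb in these errors.

We also need to prescribe two indices without paying for $n^2$ samples. Let $\|\cdot\|_n$ be the root mean square norm on $\mathbb R^n$.

**Lemma 5.** *Let the leaves $i,j$ be joined by a short matrix, and let $1\ge\zeta\ge(\varepsilon/P)^C$. Let an event $\mathcal C$ of probability at least $\zeta$ and a function $s$ with $|\log s|\le P^C$ depend only on the other indices. Put*
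$$F(y,y')=\mathbb E_\mu\big[\log(|u|/s)\mid\mathcal C,\ \mu_i=y,\ \mu_j=y'\big].$$

(a) *If the directions of $a_i(y)$ and $a_i(y_1)$ differ by at most $t=(\zeta/P)^C$, then rows $y$ and $y_1$ differ by a constant, up to an error $\zeta$ in $\|\cdot\|_n$.*

(b) *From $n(P/\zeta)^C$ samples, all rows can be estimated to within $\zeta$ in $\|\cdot\|_n$, with failure probability at most $n^{-10}$.*

*Proof.* (a) Write $\xi_j=Ta_i(\mu_i)$ and normalize both leaf vectors, which shifts the rows by constants. The event $\operatorname{cond}T>t^{-1/3}$ has conditional probability at most $P^Ct^{\kappa/3}/\zeta$. By (T2), a fraction at most $Ct^{1/3}$ of the $y'$ satisfy $|\langle\xi_j,a_j(y')\rangle|\le t^{1/3}\|\xi_j\|$. Outside these exceptions the two logarithms differ by at most $P^Ct^{1/3}$, and they always differ by at most $P^C$. Jensen's inequality gives (a).

(b) A sample in $\mathcal C$ gives the unbiased estimate $X=n\log(|u|/s)e_{\mu_i}e_{\mu_j}^T$ of $F/n$. The operator norms of $X$, $\mathbb EXX^T$ and $\mathbb EX^TX$ are at most $L=nP^C$. The matrix Bernstein inequality [16] says that the mean of $m'$ copies has operator norm error above $x\le1$ with probability at most $2n\exp(-m'x^2/(4L))$. We take $x=c\zeta t^{r/2}$.

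Let $V$ be spanned by the constant vector and the right singular vectors of this mean with singular value above $2x$. Then $\dim V\le P^C/x^2$, and $F/n$ has operator norm at most $3x$ on $V^\perp$. The average of any $ct^rn$ or more rows is therefore within $C\zeta$ of $V$. By (a) and (T3), so is every row.

Take a basis of $V$ that is orthonormal for $\|\cdot\|_n$. A fresh sample in $\mathcal C$ with $\mu_i=y$ estimates each coefficient of row $y$ without bias and with variance at most $P^C$. Medians of means give all projected rows to within $\zeta$. Finally replace $\zeta$ by $\zeta/C$. ∎

### 3.4 Determinants from quantiles

The next lemma is the central step. Its error is of higher order than the spread $\epsilon$ of the input.

**Lemma 6.** *Let $\epsilon=\varepsilon^{4/5}$. There are $\lambda,\zeta\ge(\varepsilon/P)^C$ with the following property. Let $\alpha\ne D$, and let $j$ be a leaf below $\alpha$. Let $A$ be a random $r\times r$ matrix with $\min_\pm\|A\mp A_0\|\le\epsilon\varsigma$, where $A_0$ is fixed and $\|A_0\|\le\varsigma$. Put $\Phi(b)=\mathbb E\varphi_\alpha(Ab)$.*

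*If $\hat F\in\mathbb R^n$ is within $\zeta$ of $(\Phi(a_j(y)))_y$ in $\|\cdot\|_n$, then its $\lceil\lambda n\rceil$-th smallest entry $\hat t$ satisfies*
$$\big|e^{q\hat t}/Z-\mathbb E\det(A)^2\big|\le P^C\epsilon^{3/2}\varsigma^q,\qquad Z=\Big(\frac{\lambda}{p_j(0)|K_\alpha|}\Big)^2 .$$

*Proof.* By homogeneity take $\varsigma=1$. Let $\chi$ be the least singular value of $A_0$.

*Case $\chi\ge\epsilon^{3/4}$.* The sets $E_t=\{\Phi\le t\}$ equal $e^tE_0$, and $|E_0|=r^{-1}\int_{S^{r-1}}e^{-r\Phi}$. A random variable $Y$ with oscillation $o\le1$ satisfies $\mathbb Ee^Y=(1+O(o^2))e^{\mathbb EY}$. Apply this to $Y=-r\varphi_\alpha(Ab)$, whose oscillation is at most $P^C(\epsilon/\chi)^{3/4}$ by (3). Integrating over $b$ gives
$$|E_0|=\big(1+O(P^C(\epsilon/\chi)^{3/2})\big)\,|K_\alpha|\;\mathbb E|\det A|^{-1}.$$
The same fact, applied to multiples of $\log|\det A|$, gives
$$(\mathbb E|\det A|^{-1})^{-2}=(1+O(\epsilon^2/\chi^2))\,\mathbb E\det(A)^2 .$$
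Define $t_0$ by $p_j(0)|E_{t_0}|=\lambda$. Since $\det(A)^2\le C\chi^2$, the claimed bound holds with $t_0$ in place of $\hat t$.

By (3), $E_{t_0}$ lies between balls of radii $\lambda^{1/r}(\epsilon/P^C)^{\pm1}$. Choose $\lambda$ so that the outer radius is at most $\epsilon^2$. The function $\Phi$ satisfies the Hölder bound in (3) for relative displacements below $c\epsilon$, with constant $P^C/\epsilon$. Hence, for $|t-t_0|\le1$, the parallel sets $E_t^\pm$ lie between $E_{t-\epsilon^2}$ and $E_{t+\epsilon^2}$. By (T3), the fraction of letters in $E_t$ is $\lambda e^{r(t-t_0)}(1+O(\epsilon^2))$.

Take $\zeta^2=\lambda\epsilon^6$. Then at most $\lambda\epsilon^2n$ entries of $\hat F$ are wrong by more than $\epsilon^2$. Thus $\hat t=t_0+O(\epsilon^2)$.

*Case $\chi<\epsilon^{3/4}$.* Here $\mathbb E\det(A)^2\le C\epsilon^{3/2}$. Consider a centered box with half-side $x\epsilon^{-3/4}$ along the least right singular vector of $A_0$, and half-side $x$ in the other directions. For $x^r=C\lambda\epsilon^{3/4}$ it lies in the unit ball and contains at least $3\lambda n$ leaf vectors, by (T3). On this box $\|Ab\|\le Cx$. So (3) gives $\hat t\le c_\alpha+\log(P^Cx)$, and also $|K_\alpha|\le P^Ce^{-rc_\alpha}$. Therefore $e^{q\hat t}/Z\le P^Cx^{2r}/\lambda^2\le P^C\epsilon^{3/2}$. ∎

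### 3.5 Cells

A *cell of radius $\varrho$* for a part $N$ at $\nu^k$ consists of an event $\mathcal C$ of probability at least $(\varepsilon/P)^C$ and a positive *scale* $s$. Both are computable and depend only on the indices of $N$, and
$$\min_\pm\|N(\mu)/s(\mu)\mp N(\nu^k)\|\le\varrho\|N(\nu^k)\|\qquad(\mu\in\mathcal C).$$
For $\varrho\le1/2$, (T1) gives $|\log s|\le P^C$ on $\mathcal C$.

Suppose that deleting boundedly many inner vertices splits $N$ into parts that have cells of radius $\varrho$. By Lemma 1(a) and (T4), the product of these cells, with the product of their scales, is a cell for $N$ of radius $P^C\varrho$. We call this the *product rule*.

A set of nodes that is closed under taking sons is *finished* if we have computed components $\hat\theta_\alpha$ for it with the following property. There are isomorphisms $G_\alpha:\mathcal S\to\mathbb R^R$, which need not be known, such that
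$$\big\|(\|w_\alpha(\nu^1)\|^qG_\alpha)^{\pm1}\big\|\le P^{C_2},\qquad\|\hat\theta_\alpha-\theta^*_\alpha\|_\infty\le\varepsilon .\tag{4}$$
Here $\theta^*$ is $\theta^\natural$ written in the coordinates $G_\alpha$, and $G_D$ is a known positive number. The constant $C_2$ will depend only on those in Lemma 4. By (4), Lemma 1(a), (T4) and (T5), a perturbation of size $t$ of $\theta^*$ corresponds to one of size at most $P^Ct$ of $\theta^\natural$.

**Lemma 7.** *For a finished node $\alpha\ne D$, the vector $w_\alpha$ and the short matrices $M_{\alpha,j}$ have cells of radius $P^C\varepsilon^{9/10}$ at every reference. If the whole tree is finished, so does $\xi_\alpha$. On these cells, for complex $\Delta$ with $\|\Delta\|_\infty\le P^{-C}$,*
$$\|N[\hat\theta+\Delta]-N[\hat\theta]\|\le P^C\|\Delta\|_\infty\|N[\hat\theta]\|.\tag{5}$$

*Proof.* By Lemma 1(b) there is $\rho=P^{-C}$ such that perturbations of size $2\rho$ change $N[\theta^*](\mu)$ by at most ten percent whenever $\Gamma_N(\mu)\le P^{C_1}$. Call $\mu$ *certified* if
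$$0<\mathbb E_g\|N[\hat\theta+\rho g](\mu)\|^2\le2\|N[\hat\theta](\mu)\|^2,$$
where $g$ consists of independent random signs. This expectation is computed in $O(d)$ operations by contracting the second moments of the components. Every $\mu$ with $\Gamma_N(\mu)\le P^{C_1}$ is certified.

At a fixed $\mu$, the contraction $N[\hat\theta+\Delta]=\sum_Ic_I\Delta^I$ is multi-affine in $O(d)$ scalar variables. The expectation above equals $\sum_I\rho^{2|I|}\|c_I\|^2$. For certified $\mu$, Cauchy–Schwarz therefore bounds the relative change by $((1+\|\Delta\|_\infty^2/\rho^2)^{Cd}-1)^{1/2}$. This proves (5).

Let $\mathcal C$ consist of the certified $\mu$ for which $N[\hat\theta]/\|N[\hat\theta]\|$ is within $\varepsilon^{9/10}$ of its value at $\nu^k$. Put $s^q=\|N[\hat\theta](\mu)\|/\|N[\hat\theta](\nu^k)\|$. By (4) and (5), $\mathcal C$ contains the set described in (T4). Also, on $\mathcal C$, $N[\theta^\natural](\mu)/s^q$ equals $N[\theta^\natural](\nu^k)$ up to relative error $P^C\varepsilon^{9/10}$.

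If $v^{\otimes q}$ and $w^{\otimes q}$ are close, then $v$ is close to $\pm w$, with relative error of the same order. For a matrix, apply this to the image of each unit vector. The reference matrix has condition number at most $P^C$ and the sphere is connected, so the sign is constant. ∎

We also need cells for leaves that are not yet finished.

**Lemma 8.** *Let a leaf $i$ have sibling $\gamma'$, and let $j$ be a nearest leaf in $\gamma'$. Suppose that $M_{\gamma',j}$ has a cell of radius $\varrho\in[\varepsilon,\varepsilon^{4/5}]$ at $\nu^k$, which is automatic if $\gamma'=j$. Then $n(P/\varepsilon)^C$ samples give a cell for $w_i$ at $\nu^k$ of radius $P^C\varrho^\kappa$.*

*Proof.* Apply Lemma 5 to the given cell, with $\zeta=(\varepsilon/P)^C$ small enough. For a letter $y$, let $\log s(y)$ be the mean difference between the estimated rows $y$ and $\nu_i^k$. Accept $y$ if the centered difference has norm at most $3\zeta$. By Lemma 5(a) and (T3), a fraction at least $(\varepsilon/P)^C$ of the letters is accepted.

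Fix an accepted $y$. Let $\alpha$ be the father of $i$, and put
$$a=a_i(\nu_i^k),\quad a'=a_i(y)/s(y),\quad M_0=M_{\gamma',j}(\nu^k),\quad A=B_aM_0,\quad A'=B_{a'}M_0 .$$
On the given cell, the scaled matrix equals $\pm M_0(I+E)$ with $\|E\|\le P^C\varrho$. By (2), the functions
$$\Phi(b)=\mathbb E\varphi_\alpha(A(I+E)b),\qquad\Phi'(b)=\mathbb E\varphi_\alpha(A'(I+E)b)$$
differ by at most $7\zeta$ in root mean square over the vectors of leaf $j$. Their difference depends only on the direction of $b$. By Chebyshev's inequality and (T3), every unit vector is therefore within $\varepsilon$ of a unit vector at which $|\Phi-\Phi'|\le\varepsilon$.

By (T4) and (3), $\Phi$ oscillates by at most $C\log P$ on the sphere. Compare $\Phi'$ at such points near the first and last right singular vectors of $A'$. This gives $\sigma_{\min}(A')/\|A'\|+P^C\varrho\ge P^{-C}$, so $\operatorname{cond}A'\le P^C$. Now (3) yields
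$$|\varphi_\alpha(Ab)-\varphi_\alpha(A'b)|\le x:=P^C\varrho^\kappa\qquad\text{for all }b\ne0.$$

Thus each of the bodies $B_a^{-1}K_\alpha$ and $B_{a'}^{-1}K_\alpha$ lies in $e^x$ times the other. Their normalized inertia matrices $B_a^{-1}S_\alpha B_a^{-T}$ and $B_{a'}^{-1}S_\alpha B_{a'}^{-T}$ agree up to a factor $1+O(x)$ in the semidefinite order, and so do the inverses. By (T6), $\|aa^T-a'a'^T\|\le P^Cx\|a\|^2$, which is the claim. ∎

### 3.6 From the leaves to the root

**Proposition 9.** *From $n(P/\varepsilon)^C$ samples, the whole tree can be finished in polynomial time, with failure probability at most $1/n$.*

*Proof.* We proceed by decreasing depth $\ell$. Suppose that all nodes of depth greater than $\ell$ are finished.

*Step 1: cells.* Lemma 7 supplies cells at depth $\ell+1$. Apply Lemma 8 to the leaves of depths $\ell,\ell-1,\dots,\ell-R$, in this order. Each sibling subtree splits into boundedly many nodes of depth $\ell+1$ and leaves that have already been treated, apart from the leaf $j$, which stays open. So the product rule supplies the cell that Lemma 8 requires.

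There are only $R+1$ rounds, and $0.9\kappa^{R+1}>5/6$. Hence all these cells, and the products used below, have radius at most $\varepsilon^{5/6}$ and probability at least $(\varepsilon/P)^C$. They are rebuilt at every depth, so these constants do not depend on $\ell$.

*Step 2: linear measurements.* Let $\beta\ne D$ have depth $\ell$. A *test of size $\varsigma$* is an event $\mathcal C$ and a scale $s$, depending only on $\mu_\beta$, such that on $\mathcal C$ the vector $w_\beta/s$ is within $\varepsilon^{5/6}\varsigma$ of $\pm w_0$, for a fixed $w_0$ with $\|w_0\|\le\varsigma$. We use cells and products of cells as tests, and single letters with $s=1$ if $\beta$ is a leaf. Put
$$\overline W=\mathbb E_\mu[(w_\beta/s)^{\otimes q}\mid\mathcal C].$$
We claim that there are numbers $Z_k>0$ and linear functionals $\Pi_k$, independent of the test, and computable statistics $\hat\Pi_k$, such that
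$$\|\Pi_k/Z_k-f_k\|\le\varepsilon^{4/5},\qquad|\hat\Pi_k-\Pi_k(\overline W)|\le P^C\varepsilon^{6/5}Z_k\varsigma^q.\tag{6}$$

Let $\beta$ be deep, with $\gamma,\alpha$ as in Section 3.2. Let $\gamma'$ be the other son of $\alpha$, and $j$ a nearest leaf in it. Condition on the test, on the cells at $\nu^k$ of the $R$ siblings along the path, and on the cell of $M_{\gamma',j}$ at $\nu^k$. After division by all scales, $w_\alpha$ becomes $Aa_j(\mu_j)$ with
$$A=B_\alpha(Mw_\beta/s,\cdot)\,M' .$$
The scaled path matrices $M,M'$ and the vector $w_\beta/s$ are independent.

Estimate the conditional means of the scaled $\log|u|$ for all values of $\mu_j$. For single-letter tests, use Lemma 5. By (2), Lemma 6 applies, and we set $\hat\Pi_k=e^{q\hat t}$. By independence, $Z\,\mathbb E\det(A)^2=\Pi_k(\overline W)$ holds exactly, where
$$\Pi_k(w^{\otimes q})=Z\;\mathbb E\det(M')^2\;\mathbb E\det\big(B_\alpha(Mw,\cdot)\big)^2 .$$
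Let $x$ be the product of the norms of the siblings at $\nu^k$, and put $Z_k=Zx^q\,\mathbb E\det(M')^2$. Since $M/x$ is within $P^C\varepsilon^{5/6}$ of $\pm M_k$, the first bound in (6) holds. Lemma 6 is used with size $P^Cx\varsigma\|M_{\gamma',j}(\nu^k)\|$. As $\operatorname{cond}M'\le P^C$, the second bound follows.

If $\beta$ is not deep, condition on the test and on a product cell for $\xi_\beta$ at $\nu^k$, with scale $s'$. Let $z=|u|/(ss')$, let $\hat\Pi_k$ be the estimate of $\exp(q\,\mathbb E\log z)$, and put $Z_k=\|\xi_\beta(\nu^k)\|^q$. Again $\mathbb Ez^q$ is a linear functional $\Pi_k(\overline W)$.

In units of $\varsigma\|\xi_\beta(\nu^k)\|$ we have $|z-z_0|\le\epsilon=\varepsilon^{4/5}$ for some $z_0\le1$. If $z_0\le C\epsilon$, both $\mathbb Ez^q$ and $\exp(q\,\mathbb E\log z)$ are $O(\epsilon^q)$. Otherwise they differ by $O(z_0^q(\epsilon/z_0)^2)$. This proves (6). The same argument covers $\beta=D$, with $\xi_D=1$ and a single functional.

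*Step 3: the component.* As reference test take the letter $\nu^1_\beta$ if $\beta$ is a leaf, and the product of the sons' cells at $\nu^1$ otherwise. Let $\hat\Pi_k^{\rm ref}$ be its statistics, and define
$$G_\beta(W)=\big(\Pi_k(W)/\hat\Pi_k^{\rm ref}\big)_k .$$
By (6), $G_\beta$ is a small relative perturbation of the map with coordinates $f_k/f_k(w_\beta(\nu^1)^{\otimes q})$. So (T1) and (T5) give the first bound in (4), with $C_2$ independent of all earlier steps. For every test we can now measure $G_\beta\overline W$ with error at most
$$P^C\varepsilon^{6/5}\big(\varsigma/\|w_\beta(\nu^1)\|\big)^q .$$
We keep the cells used in Step 2, so that further tests can be measured later in the same coordinates.

For a leaf, measuring each letter gives $\theta^*_\beta$ with error $P^C\varepsilon^{6/5}$.

For an inner node, let $\overline W_{1,k}$ and $\overline W_{2,l}$ belong to the cells of its sons at $\nu^k$ and $\nu^l$. Measure $y_k=G_{\beta_1}\overline W_{1,k}$ and $y'_l=G_{\beta_2}\overline W_{2,l}$ with the functionals of the sons. Measure each product of these cells with the functionals of $\beta$. By independence, the exact value of this last measurement is $\theta^*_\beta(y_k,y'_l)$.

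By (4), (T4) and (T5), the three errors are at most $P^C\varepsilon^{6/5}$ times $\|y_k\|$, $\|y'_l\|$ and $\|y_k\|\|y'_l\|$, respectively. Moreover, the normalized $y_k$ and the normalized $y'_l$ are bases of condition number at most $P^C$. Solving for the bilinear map gives $\theta^*_\beta$ with error $P^C\varepsilon^{6/5}\le\varepsilon$.

This closes the induction. It uses $O(d^2)$ batches of samples. ∎

## 4 Convergence results

### 4.1 A local iteration

**Proposition 10.** *Given a finished tree, $n(P/\varepsilon)^C$ further samples and $n^C\log(1/\eta_0)$ operations yield $\theta$ with*
$$\tau(\theta)=G_D\,\tau(\theta^\natural+\Delta),\qquad\|\Delta\|_\infty\le n^6\eta_0,$$
*except with probability $1/n$.*

*Proof.* Take the cells of Lemma 7 for all $w_\beta$ and $\xi_\beta$. Let $L_\beta(\theta)$ be the matrix whose $k$-th row is the mean of $w_\beta[\theta]/\|w_\beta[\hat\theta]\|$ on the cell at $\nu^k$. Define the columns of $L'_\beta(\theta)$ in the same way from $\xi_\beta$. Let $\hat L_\beta,\hat L'_\beta$ consist of the normalized vectors of $\hat\theta$ at the references themselves. These matrices are known, and their inverses are bounded by $P^C$, by (T5) and (4).

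We work within distance $\varepsilon^{9/10}$ of $\hat\theta$. There, $L_\beta$ and $L_\beta'$ are within $P^C\varepsilon^{9/10}$ of $\hat L_\beta$ and $\hat L'_\beta$. By (5) and Cauchy's estimates, all normalized quantities on the cells have first and second derivatives bounded by $P^C$.

For a tensor $V$, form two tables of conditional means of $V$, each time dividing by the norms under $\hat\theta$ of the branches involved. The table $H_\beta(V)$ uses the cells of $w_\beta$ and $\xi_\beta$. The table $T_\beta(V)$ uses the cells of the two sons and of $\xi_\beta$. View $\theta_\beta$ as an $R^2\times R$ matrix. Independence gives
$$H_\beta(\tau(\theta))=L_\beta L'_\beta,\qquad T_\beta(\tau(\theta))=(L_{\beta_1}\otimes L_{\beta_2})\,\theta_\beta L'_\beta.\tag{7}$$
At a leaf, the letter replaces the cells of the sons, and the Kronecker factor is the identity. At the root, $L'_D=1$ and there is no table $H_D$.

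One step of the iteration estimates the tables of $V=G_DU-\tau(\theta)$ from a batch of samples and adds to each $\theta_\beta$ the correction
$$(\hat L_{\beta_1}\otimes\hat L_{\beta_2})^{-1}T_\beta(V)\hat L_\beta'^{-1}-\hat\theta_\beta\hat L_\beta^{-1}H_\beta(V)\hat L_\beta'^{-1}.\tag{8}$$

For the analysis we carry along an exact representation $\theta^\circ$ of $G_DU$ and put $\Delta=\theta^\circ-\theta$. Initially $\theta=\hat\theta$ and $\theta^\circ=\theta^*$. A dot denotes the derivative at $\theta^\circ$ in direction $\Delta$. Let $X_\beta=L_\beta^{-1}\dot L_\beta$ and $X_D=0$.

Evaluate (8) with the exact tables of $\dot\tau$ and with all matrices taken at $\theta^\circ$. Differentiating (7), we see that the terms with $\dot L'_\beta$ cancel. The result is
$$\Delta_\beta+(X_{\beta_1}\otimes I+I\otimes X_{\beta_2})\theta^\circ_\beta-\theta^\circ_\beta X_\beta,$$
without the middle term at a leaf. Up to $O(P^C\|\Delta\|_\infty^2)$, this correction takes $\theta$ to the exact representation
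$$\big((I+X_{\beta_1})\otimes(I+X_{\beta_2})\big)\,\theta^\circ_\beta\,(I+X_\beta)^{-1},$$
which we take as the new $\theta^\circ$. For the actual step, therefore,
$$\Delta^{\rm new}=\mathcal E\Delta+O\big(P^C(\|\Delta\|_\infty^2+\eta_0)\big).\tag{9}$$

The linear map $\mathcal E$ accounts for sampling and for the use of the known matrices. It depends on the batch, and it is $P^C$-Lipschitz in $\theta^\circ$. For fixed $\Delta$ and $\theta^\circ$, Hoeffding's inequality gives
$$\|\mathcal E\Delta\|_\infty\le P^C\varepsilon^{9/10}\|\Delta\|_\infty\le\|\Delta\|_\infty/4,$$
except with probability $n^{-10}$. Each step moves $\theta^\circ$ by at most $P^C\|\Delta\|_\infty$. Hence $O(\log n)$ steps with fresh batches stay in the working region and reach $\|\Delta\|_\infty\le n^{-20}$.

Now draw $\lceil3\log n\rceil$ more batches and reuse them cyclically. Evaluate their maps $\mathcal E$ at the present $\theta^\circ$. These maps are independent, and there are at most $n^2$ parameters. Apply the preceding bound successively to the images of all coordinate vectors. Except with probability $n^{-7}$, every product of $k$ consecutive maps within a cycle has norm at most $n^24^{-k}$.

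As long as $\theta^\circ$ has moved by at most $n^{-10}$, (9) shows that a cycle starting with error $e$ has the following properties. Its intermediate errors are at most $2n^2e+n^4\eta_0$, it ends with error at most $e/2+n^4\eta_0$, and it moves $\theta^\circ$ by at most $n^3e+n^5\eta_0$. The condition on the movement therefore persists for the $O(\log(1/\eta_0))$ cycles needed to reach error $n^5\eta_0$.

The accumulated changes of basis are close to the identity. Undoing them and the maps $G_\alpha$ proves the claim. ∎

### 4.2 Roots and signs

*Proof of Theorem 3.* Apply Propositions 9 and 10. Below we evaluate at most $n^2$ positions, all independent of $u$. With probability at least $1-1/n$ we have $\Gamma_u\le n^8$ at all of them. By Lemma 1(b), we then know $|u|$ there with relative error $n^C\eta_0$. In this proof, $\approx$ denotes a relative error of that size. We work in the unrooted network and use the first $2r-1$ references.

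*Edges.* For an edge, combine the references on its two sides. This gives a square matrix $H=LL'$ of entries of $u$, where $L$ has rows $w_\beta(\nu^k)$ and $L'$ has columns $\xi_\beta(\nu^l)$. Rescale rows and columns by known factors so that the computed moduli in the first row and column equal one.

By Lemma 2, except with probability $\delta/10$, the following quantities are at least $P^{-C}$ in modulus for all edges, when the vectors are normalized:

- every entry of $H$;
- every $r\times r$ minor of $L$ and of $L'$;
- for each sign matrix $S$ of rank greater than one, some minor of order $r+1$ of the entrywise product $S\circ H$.

To see that the last polynomial is nonzero, take a nonsingular $2\times2$ submatrix of $S$. Let $H$ have ones there, an identity block of size $r-1$ in other rows and columns, and zeros elsewhere. Then $H$ has rank $r$ and $S\circ H$ has rank $r+1$.

By the first bound, the rescaled $H$ differs from the normalized one by row and column factors between $P^{-C}$ and $P^C$. Attach signs to the computed moduli so as to minimize the largest modulus of a minor of order $r+1$. By the third bound, these are the true signs up to row and column signs, which we absorb into $L,L'$.

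Factor the resulting matrix through its first $r$ rows and columns. This gives frames $\hat L\approx LG$ and $\hat L'\approx G^{-1}L'$, where $G$ consists of the first $r$ columns of $L'$ and $\operatorname{cond}G\le P^C$. The frame vectors have norm at most $P^C$, and any $r$ vectors of a frame have least singular value at least some $\chi\ge P^{-C}$.

*Vertices.* Transform the components of $u$ by $G$ and $G^{-1}$ at the two ends of each edge, which leaves $u$ unchanged. Let $X$ be a transformed inner component or leaf vector. Its contractions with the incoming frames are known in modulus, because they are rescaled entries of $u$. Try all sign patterns, solve the least squares problems, and let $\hat X$ be the best fit.

In each mode, at most $r-1$ frame vectors reduce the norm of a given tensor to less than $\chi/\sqrt r$ times its value. There are $2r-1$ vectors. So some choice of one vector per mode gives contractions of both $\hat X-X$ and $\hat X+X$ that are at least $P^{-C}$ times their norms. Since $\big||x|-|y|\big|=\min_\pm|x\mp y|$, we obtain $\hat X\approx\pm X$.

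*Signs.* We now have the components of $u$ with error $n^C\eta_0$, up to changes of basis and signs. The signs of inner components can be moved to a leaf, which leaves unknown signs $s_i(y)$.

Take $\lceil5dn\log n\rceil$ fresh samples. By Lemma 1(b), comparing the observed and predicted signs gives $\prod_is_i(\mu_i)$ correctly at each of them. Solve this linear system over $\mathbb F_2$.

Two solutions differ by functions $g_i:[n]\to\{\pm1\}$ whose product is one on all samples. Suppose the largest minority class among the $g_i$ has size $k\ge1$. Then a random sample violates the equation with probability at least $k/n$, and there are at most $n^{3kd}$ such tuples. Hence, except with probability $\sum_{k\ge1}n^{-2kd}$, all $g_i$ are constant, with product one. Any solution therefore corrects the signs.

By Lemma 1(d), the resulting tensor satisfies $\|\hat u-u\|\le n^C\eta_0\|u\|\le\eta\|u\|$. The failure probabilities sum to less than $\delta$. We have used $n(P/\varepsilon)^C$ samples and $n^C\log(1/\eta_0)$ operations. For exact data, none of the events depends on $\eta$. ∎

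## 5 Concluding remarks

For randomly perturbed hierarchical tensors of fixed rank, the question raised at the end of [14] has a positive answer. The exponent $d/2$ can be replaced by one at the price of a factor polynomial in $d$ and $\log n$, for every binary dimension tree.

The theorem has three limitations. First, it does not cover every incoherent tensor, and it tolerates only small relative errors. Elimination over $\mathbb F_2$ is not robust to wrong signs, which is consistent with [3]. Second, the exponent $C_0$ grows rapidly with $r$, so the algorithm is not a practical one. Third, the assumption $n\ge P^{C_0}$ is what allows a single leaf to measure volumes. The argument therefore says nothing about balanced trees with a bounded side length such as $n=2$.
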